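# A Short Proof of Sample Recovery for Riffled Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two sets of items are riffle independent when a random ranking is formed by ranking each set separately and then independently interleaving the results. Huang and Guestrin showed that, under a connectivity assumption, the two sets can be recovered from $\tilde O(n^4/\epsilon^2)$ rankings by minimizing a sum of estimated tripletwise mutual informations. We give a short, self-contained proof of this theorem. At the stated sample size, one dependent triplet outweighs all of the sampling noise on the correct cut, so there is no need to count triplets or to invoke an entropy estimation theorem. The proof includes balanced partitions, where the margin used in the original argument vanishes. A one-line count then extends the guarantee to regularized estimators and, for the plug-in estimator, lowers the sample size to $\tilde O(n^2/\epsilon^2)$ for partitions of every shape.

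## 1. Introduction

A distribution over rankings of $n$ items has $n!-1$ free parameters, and learning one from votes or preference surveys calls for some structural assumption. Riffled independence (Huang and Guestrin, 2009) is one such assumption. It allows arbitrary preferences within each of two groups of items and couples the groups only through an interleaving. In practice the groups are unknown and must be found from data.

Huang and Guestrin (2010) find them by minimizing a cut objective whose weights are mutual informations on triplets of items. Their main guarantee is that, if every triplet within a group carries information greater than $\epsilon$, then

$$
O\!\left(\frac{n^4}{\epsilon^2}\log^2\frac n\epsilon\,\log\frac n\gamma\right) \tag{1.1}
$$

samples identify the groups with probability at least $1-\gamma$. Their proof imports an entropy estimation theorem to give every weight the same additive accuracy. It then shows, by counting triplets and optimizing over overlaps, that each wrong cut is heavy enough to absorb the accumulated errors.

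Our starting point is that the weights on the correct cut are all zero, and zero mutual information is especially easy to estimate. If an empirical table is within KL divergence $\eta$ of a product distribution, its mutual information is at most $\eta$, whereas a general error bound scales as $\sqrt\eta$. With (1.1) samples we can take $\eta$ of order $\epsilon^2/n^3$. The *entire* correct cut then weighs less than a *single* triplet within a group, and every wrong cut contains such a triplet.

The paper is organized as follows.

- Section 2 recalls the model and states the recovery theorem.
- Section 3 proves it for the plug-in estimator, using two elementary lemmas.
- Section 4 covers every estimator with the accuracy assumed by Huang and Guestrin, including their regularized one. It also improves the plug-in sample size by a factor of about $n^2$.
- Section 5 discusses earlier work and the sources of our ingredients.

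## 2. Riffled independence: definitions and problem statement

Logarithms are natural, and $[n]=\{1,\dots,n\}$. We write $H$ for entropy and $D(q\|p)=\sum_z q(z)\log\frac{q(z)}{p(z)}$ for KL divergence. Recall that $D$ is nonnegative and does not increase on passing to marginals (Cover and Thomas, 2006, Chapter 2). The mutual information of a joint distribution $p$ with marginals $p_X,p_Y$ is

$$
I(p)=D(p\,\|\,p_X\otimes p_Y)=H(p_X)+H(p_Y)-H(p).
$$

### 2.1. The model and the objective function

Let $\sigma$ be a random ranking of $n$ items, with $\sigma(i)$ the rank of item $i$. Let $A,B$ be a partition of the items into two nonempty sets. The definitions below are those of Huang and Guestrin (2010).

**Definition 1 (Riffled independence).** The sets $A$ and $B$ are *riffle independent* if the following three random objects are mutually independent: the relative ranking of $A$, the relative ranking of $B$, and the interleaving, which records the set of ranks occupied by $A$.

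**Definition 2 (Triplets).** A *triplet* $t=(i;j,\ell)$ is an ordered triple of distinct items. Let $p_t$ be the distribution on $[n]\times\{0,1\}$ of the pair

$$
\bigl(\sigma(i),\ \mathbf 1[\sigma(j)<\sigma(\ell)]\bigr),
$$

and put $I_t=I(p_t)$. The triplet is *internal* to a set that contains all three of its items. It *crosses* a set $S$ if $i$ lies in one of $S$, $[n]\setminus S$ and both $j,\ell$ lie in the other. A set is *$\epsilon$-third-order strongly connected* if $I_t>\epsilon$ for every triplet internal to it.

Given $m$ i.i.d. copies of $\sigma$, let $q_t$ be the empirical distribution of the same pair. The plug-in estimate of $I_t$ and the resulting objective function are

$$
\hat I_t=I(q_t)\ge0,\qquad \hat{\mathcal F}(S)=\sum_{t\text{ crosses }S}\hat I_t .
$$

There are fewer than $n^3$ triplets, and $\hat{\mathcal F}$ takes the same value on a set and its complement.

### 2.2. The recovery guarantee

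**Theorem 3.** *Let $A$ and $B$ be riffle independent and $\epsilon$-third-order strongly connected, where $\epsilon>0$, $|A|=k$ and $\max(|A|,|B|)\ge3$. Let $0<\gamma<1$ and*

$$
m\ \ge\ \frac{50n^3}{\epsilon^2}\left(2n\log\frac{100n^4}{\epsilon^2}+\log\frac{n^3}{\gamma}\right). \tag{2.1}
$$

*Then the following statements hold with probability at least $1-\gamma$.*

*(i) Every $k$-subset $S\notin\{A,B\}$ satisfies $\hat{\mathcal F}(S)>\hat{\mathcal F}(A)=\hat{\mathcal F}(B)$.*

*(ii) If neither $A$ nor $B$ has exactly two items, the same inequality holds for every nonempty proper subset $S\notin\{A,B\}$.*

The hypotheses force $n\ge4$. They also force $\epsilon<\log2<1$, since an internal triplet exists and its second variable is binary. The right side of (2.1) is therefore within the bound (1.1). Part (i) is the conclusion of Huang and Guestrin, whose appendix specifies minimization over $k$-subsets. Part (ii) shows that $k$ usually need not be known.

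**Degenerate cases.** The condition $\max(|A|,|B|)\ge3$ is implicit in the original statement, since without it strong connectivity is vacuous. For $n=2$ there is only one partition and nothing to prove. In the remaining cases, with sizes $1,2$ or $2,2$, the uniform distribution satisfies the hypotheses for three different partitions, and no procedure can single out each of them.

## 3. Structure discovery I: one triplet suffices

### 3.1. Estimating the tables from samples

Our only probabilistic step is the standard method of types bound, which we prove for completeness.

**Lemma 4.** *Let $0<\eta\le1$ and*

$$
m\ge M(\eta):=\frac2\eta\left(2n\log\frac{4n}{\eta}+\log\frac{n^3}{\gamma}\right).
$$

*With probability at least $1-\gamma$, every triplet satisfies $D(q_t\|p_t)\le\eta$.*

*Proof.* Fix $t$. The table $q_t$ has at most $(m+1)^{2n}$ possible values $r$. A sequence of $m$ observations with frequencies $r$ has probability $\prod_z p_t(z)^{mr(z)}$, which is $e^{-mD(r\|p_t)}$ times its probability under $r$. Summing over such sequences gives $\Pr(q_t=r)\le e^{-mD(r\|p_t)}$. Since $m+1\le\frac{4n}{\eta}\left(1+\frac{m\eta}{4n}\right)\le\frac{4n}{\eta}e^{m\eta/(4n)}$,

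$$
\Pr\bigl(D(q_t\|p_t)>\eta\bigr)\le(m+1)^{2n}e^{-m\eta}\le\left(\frac{4n}{\eta}\right)^{2n}e^{-m\eta/2}\le\frac{\gamma}{n^3}.
$$

A union bound over the triplets finishes the proof. ∎

### 3.2. From divergence to mutual information

**Lemma 5.** *Let $p,q$ be distributions on $[n]\times\{0,1\}$ with $D(q\|p)\le\eta$.*

*(a) If $p$ is a product distribution, then $I(q)\le\eta$.*

*(b) For any $p$, we have $|I(q)-I(p)|\le9\sqrt{n\eta}$.*

*Proof.* (a) When $p=p_X\otimes p_Y$, expanding the logarithm gives

$$
D(q\|p)=I(q)+D(q_X\|p_X)+D(q_Y\|p_Y)\ge I(q).
$$

(b) From $\log x\le x-1$ we get

$$
\eta\ \ge\ -2\sum_{q>0}q\log\sqrt{p/q}\ \ge\ 2-2\sum\sqrt{pq}\ =\ \sum\bigl(\sqrt q-\sqrt p\bigr)^2 .
$$

The function $u\mapsto u^2\log u^2$ is $2$-Lipschitz on $[0,1]$, because its derivative $4u\log u+2u$ lies between $-4/e$ and $2$. By Cauchy–Schwarz over the $2n$ cells,

$$
|H(q)-H(p)|\le2\sum\bigl|\sqrt q-\sqrt p\bigr|\le2\sqrt{2n\eta}.
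$$

The same bound holds for each of the two marginals, which have fewer cells and no larger divergence. Adding the three bounds proves (b), since $6\sqrt2<9$. ∎

### 3.3. Proof of Theorem 3

Set $\eta=\epsilon^2/(25n^3)$, so that (2.1) reads $m\ge M(\eta)$. We work on the event of Lemma 4.

**The correct cut weighs less than $\epsilon/2$.** Let $t=(i;j,\ell)$ cross $A$. The rank of $i$ is determined by the interleaving and the relative ranking of the set containing $i$. The comparison of $j$ with $\ell$ is determined by the relative ranking of the other set. Thus $p_t$ is a product distribution, and Lemma 5(a) gives

$$
\hat{\mathcal F}(A)\le n^3\eta=\epsilon^2/25<\epsilon/2 .
$$

**A wrong cut weighs more than $\epsilon/2$.** Say that $S$ *splits* a set $C$ if both $C\cap S$ and $C\setminus S$ are nonempty. Suppose that $S$ splits some $C\in\{A,B\}$ with $|C|\ge3$. One side of the split contains two items $j,\ell$, and the other contains an item $i$. The triplet $t=(i;j,\ell)$ is internal to $C$ and crosses $S$. All the weights are nonnegative, so Lemma 5(b) and $n\ge4$ give

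$$
\hat{\mathcal F}(S)\ \ge\ \hat I_t\ >\ \epsilon-9\sqrt{n\eta}\ =\ \epsilon-\frac{9\epsilon}{5n}\ >\ \epsilon/2 .
$$

It remains to see that such a $C$ exists. For (i), passing to complements lets us assume $|A|\le|B|$, so that $|B|\ge3$. A $k$-subset that does not split $B$ either lies in $A$ or contains $B$, and by its size it then equals $A$ or $B$. Hence $C=B$ works. For (ii), the set $S$ splits $A$ or $B$. A set that is split has at least two items, and so by hypothesis at least three. ∎

## 4. Structure discovery II: other estimators and fewer samples

Huang and Guestrin estimate $I_t$ by a regularized procedure of Höffgen (1993). The only property of it that they use is the following.

> **(E)** For a fixed triplet, and any accuracy $\Delta$ and failure probability $\beta$, the procedure estimates $I_t$ to within $\Delta$ with probability at least $1-\beta$ from $O\!\left(\frac{n^2}{\Delta^2}\log^2\frac n\Delta\log\frac n\beta\right)$ samples.

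Lemmas 4 and 5(b), with $\eta=\Delta^2/(81n)$, show that the plug-in estimator has this property. To cover every other estimator that has it, we use all the crossing triplets internal to the larger set instead of just one. Throughout this section $A$ and $B$ are as in Theorem 3, labeled so that $|A|\le|B|$.

**Proposition 6.** *Let $\Delta=\epsilon/(72n)$. Suppose that real numbers $\tilde I_t\ge-\Delta$ satisfy $\tilde I_t\le\Delta$ whenever $t$ crosses $A$, and $\tilde I_t>\epsilon/2$ whenever $t$ is internal to $B$. Then conclusion (i) of Theorem 3 holds for $\tilde{\mathcal F}(S)=\sum_{t\text{ crosses }S}\tilde I_t$.*

*Proof.* As above, a $k$-subset $S\notin\{A,B\}$ splits $B$. Put $b=|B|\ge\max(3,n/2)$ and $s=|B\cap S|$. The number of triplets internal to $B$ that cross $S$ is

$$
s(b-s)\bigl[(b-s-1)+(s-1)\bigr]\ \ge\ (b-1)(b-2)\ \ge\ \tfrac29b^2\ \ge\ \tfrac1{18}n^2 .
$$

Hence $\tilde{\mathcal F}(S)>n^2\epsilon/36-n^3\Delta=n^3\Delta\ge\tilde{\mathcal F}(A)$. ∎

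**Corollary 7.** *For every $k$, conclusion (i) of Theorem 3 holds with probability at least $1-\gamma$ in each of the following cases.*

*(a) The weights come from any estimator satisfying (E), and the sample size is (1.1).*

*(b) The weights are the plug-in estimates, and the sample size is*

$$
O\!\left(\frac{n^2}{\epsilon^2}\log\frac n\epsilon+\frac{n}{\epsilon^2}\log\frac1\gamma\right).
$$

*Proof.* For (a), apply (E) with $\Delta=\epsilon/(72n)$ and $\beta=\gamma/n^3$, which takes (1.1) samples. By a union bound, all estimates are within $\Delta$ of their true values with probability at least $1-\gamma$. Since $I_t=0$ on triplets crossing $A$, Proposition 6 applies.

For (b), apply Lemma 4 with $\eta=\epsilon^2/(324n)$, for which $M(\eta)$ has the stated order. Here $\eta\le\epsilon/(72n)$ and $9\sqrt{n\eta}=\epsilon/2$, so the two parts of Lemma 5 supply the hypotheses of Proposition 6. ∎

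## 5. Related work

### 5.1. Riffled independence

The model, the objective function and the recovery theorem are due to Huang and Guestrin (2009, 2010, 2012). Our comparisons refer to the proof in the appendix of the 2010 arXiv version, and we know of no different proof.

For $k\le n/2$, that proof bounds the true weight of a wrong cut from below by $(n-k)(n-2k)\epsilon$. It accordingly requires each estimate to be accurate to $\epsilon(n-2k)/(4nk)$. This tolerance is zero when $n=2k$ and of order $\epsilon/n^2$ when $n=2k+1$, so the argument as written does not give (1.1) for balanced or nearly balanced partitions. Section 3 needs no such margin. Proposition 6 follows the original strategy, with a shorter count that does not degenerate. Huang and Guestrin also state a $\tilde O(n^2/\epsilon^2)$ bound for $k=O(1)$, which Corollary 7(b) extends to all $k$.

### 5.2. Mutual information in structure learning

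The fast decay of empirical mutual information under independence goes back to the likelihood ratio asymptotics of Wilks (1938). Tan, Anandkumar and Willsky (2011) combine it with the method of types to learn Markov forests. Closest in spirit to our argument is the work of Bhattacharyya, Gayen, Price and Vinodchandran (2021). They sharpen the analysis of the Chow–Liu algorithm by showing that the plug-in estimator distinguishes zero from positive mutual information with far fewer samples than additive estimation requires. We apply the same principle to the tripletwise cut, where a much cruder bound than theirs is enough.

### 5.3. Information-theoretic inequalities

We claim no novelty for the two lemmas. Lemma 4 is the classical types bound (Cover and Thomas, 2006, Chapter 11), and Lemma 5(a) is the usual variational description of mutual information. Lemma 5(b) is an elementary form of the known Lipschitz continuity of entropy in Hellinger or angular distance; see Liu, Kanitschar, Arqand and Tan (2022) for more general results. Our contribution is the observation that these facts reduce the recovery theorem to exhibiting a single triplet.

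## 6. Conclusions

The recovery of a riffle independent partition follows from one event, namely that every empirical triplet table is close to its true table in KL divergence. On that event the correct cut weighs less than $\epsilon/2$, while every competing cut contains a triplet that weighs more. Counting these triplets is needed only to handle other estimators or to reduce the sample size. We have not tried to optimize the dependence on $\epsilon$, and we leave open whether the quadratic dependence on $n$ in Corollary 7(b) is necessary for this objective.
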